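# Near-Optimal Rates of Private Stochastic Convex Optimization for Every Growth Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\epsilon,\delta)$-Differentially Private Stochastic Convex Optimization (DP-SCO) when the population risk grows at a prescribed rate around its minimizer. The losses are only assumed to be convex and Lipschitz. For constant $\epsilon$ and inverse polynomial $\delta$, we prove nearly matching upper and lower bounds on the excess population risk for every convex growth function.

In particular, we determine the exponents under the Tsybakov Noise Condition with a unique minimizer and parameter $1<\theta<2$. With $n$ samples in dimension $d$ and $q=\theta/(\theta-1)$, the minimax rate is
$$\min\Big\{1,\ n^{-q/2}\big(1+\min\{d/n,\sqrt d\}\big)\Big\}$$
up to a factor $n^{o(1)}$. This is polynomially smaller than the known rate $(1/\sqrt n+\sqrt d/n)^q$ in high dimension. Nontrivial private learning needs only about $d^{1-1/\theta}$ samples, rather than $\sqrt d$.

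The upper bound comes from a polynomial-time mechanism that privately equalizes the influence of the data points on a bagged estimator. It shows that growth of the population risk at a single scale is nearly as useful for privacy as strong convexity.

## 1. Introduction

Differential Privacy (DP) (Dwork et al., 2006) has a well understood cost in worst-case convex learning. For constant $\epsilon$, and up to logarithms, the optimal excess population risk is
$$\rho=\frac1{\sqrt n}+\frac{\sqrt d}{n}$$
for convex Lipschitz losses (Bassily et al., 2019), and $\rho^2$ for strongly convex ones (Feldman et al., 2020).

Su, Hu and Wang (2022) asked whether special classes of population risks allow faster rates. They considered the Tsybakov Noise Condition (TNC), under which the excess risk is at least a multiple of the $\theta$-th power of the distance to the optimum. They proved the upper bound $\rho^{\theta/(\theta-1)}$ for every $\theta>1$, as did Asi, Levy and Duchi (2021). Both papers give matching high-dimensional lower bounds only for $\theta\ge2$. This leaves out the range $\theta<2$, which is exactly where one can beat the strongly convex rate. We address the general question:

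**Given how fast the population risk grows around its minimizer, what is the optimal excess population risk of an $(\epsilon,\delta)$-DP algorithm?**

Our contributions are the following.

- **Upper bounds.** Suppose the population risk has slope at least $s$ outside a ball of radius $r$ around its minimizer, where $s\ge n^{-1/2+\eta}$. We privately locate the minimizer within distance about $r+r\sqrt d/(ns)$ (Theorem 1). The second term is the privacy error of an $(s/r)$-strongly convex problem. Yet we assume no curvature, no smoothness, and nothing about the empirical risk. Optimizing over the scale gives a rate for every growth function (Theorem 2).

- **Lower bounds.** We prove a lower bound of the same form for every growth function (Theorem 3).

- **Rates under TNC.** For $1<\theta<2$ and $q=\theta/(\theta-1)>2$, we obtain the following rates up to $n^{o(1)}$ (Corollary 4).

| Dimension | Known upper bound | Minimax rate |
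|---|---|---|
| $d\le n$ | $n^{-q/2}$ | $n^{-q/2}$ |
| $n\le d\le n^2$ | $n^{-q/2}(d/n)^{q/2}$ | $n^{-q/2}(d/n)$ |
| $n^2\le d\le n^q$ | $1$ | $n^{-q/2}\sqrt d$ |

Throughout, $\epsilon$ is a constant. Growth is measured from a single minimizer, as in Asi et al. (2021). The definition of Su et al. also allows a large set of minimizers, which we do not treat. All proofs are in the Appendix.

## 2. Related Work

Without privacy, the rate under TNC is $n^{-q/2}$ (Ramdas and Singh, 2013). Zhu et al. (2016) describe the difficulty of an individual convex function by a modulus of continuity, similar to our $\omega$ below.

With privacy, the closest works are Su et al. (2022) and Asi et al. (2021). For $\theta<2$, the latter proves a lower bound in one dimension and leaves high dimensions open. Both algorithms release a private iterate at every scale, and they stop making progress once the slope falls below $\rho$. Ours keeps its iterates hidden and uses slopes almost down to $n^{-1/2}$. Sample-and-aggregate (Nissim et al., 2007) can also use such slopes, but its noise is about $r\sqrt d/(ns^2)$. This exceeds ours by a factor $1/s$, which can be nearly $\sqrt n$.

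Our mechanism starts from a theorem of Soloff, Barber and Willett (2024): bagging makes any Hilbert-valued estimator stable *on average* over the deleted point. Privacy requires stability for *every* point, and closing this gap is our main technical contribution. We use several known ideas:

- importance sampling to even out privacy losses (Fay et al., 2023);
- no-regret dynamics under joint privacy (Kearns et al., 2014);
- individual privacy filters (Feldman and Zrnic, 2021);
- tree counters (Dwork et al., 2010; Chan et al., 2011);
- generalization from privacy (Dwork et al., 2015);
- the measure of Shearer (1985), whose existence for hypergraphs also follows from the zero-free region of Galvin et al. (2022).

The lower bound combines fingerprinting (Bun et al., 2014) with soft covering (Wyner, 1975).

## 3. Preliminaries

All norms are Euclidean, and $\mathbb B(w,R)$ is a closed ball. For an index set $I$, we write $I+j$ for $I\cup\{j\}$ and $I-j$ for $I\setminus\{j\}$.

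**Definition 1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(S)\in E)\le e^\epsilon\Pr(\mathcal A(S')\in E)+\delta$ for every event $E$ and all datasets $S,S'$ that differ in one entry.

**Definition 2 (DP-SCO).** The domain $\mathcal W\subseteq\mathbb R^d$ is compact and convex, with diameter at most 1. Each loss $f(\cdot,x)$ is convex and 1-Lipschitz. By Lipschitz extension, we take this to hold on all of $\mathbb R^d$. Given $S=(x_1,\dots,x_n)\sim\mathcal D^n$, the task is to privately minimize $F(w)=\mathbb E_{x\sim\mathcal D}f(w,x)$ over $\mathcal W$.

**Definition 3 (Growth).** A *growth function* is a continuous convex $h:[0,1]\to[0,\infty)$ with $h(0)=0$. The risk $F$ has *$h$-growth* if some $w^*\in\mathcal W$ satisfies
$$F(w)-F(w^*)\ge h(\|w-w^*\|)\qquad\text{for all }w\in\mathcal W.$$
The case $h(t)=\lambda t^\theta$ is $(\theta,\lambda)$-TNC. The *modulus* of $h$ is
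$$\omega(s)=\max\{t\in[0,1]:h(t)\le st\}.$$
By convexity, $h(t)\le st$ if and only if $t\le\omega(s)$.

**Definition 4 (Minimax risk).** We set
$$\mathfrak M_h=\sup_{f,\mathcal W}\ \inf_{\mathcal A}\ \sup_{\mathcal D}\ \mathbb E\,[F(\mathcal A(S))-F(w^*)].$$
Here $\mathcal A$ ranges over $(\epsilon,\delta)$-DP algorithms, and $\mathcal D$ over distributions whose risk has $h$-growth. Both of our bounds use the quantity
$$\mathcal R_h(s_0)=\inf_{s\ge s_0}\ \omega(s)\Big(1+\frac\rho s\Big).$$

**Lemma 1 (Bassily et al., 2019).** Let $\epsilon\le1$ and $\delta\le n^{-2}$. For convex 1-Lipschitz losses on a convex set of diameter $\Delta$, there is a polynomial-time $(\epsilon,\delta)$-DP algorithm with expected excess population risk $O\big(\Delta\,(n^{-1/2}+\sqrt{d\log(1/\delta)}/(n\epsilon))\big)$.

Running times count arithmetic operations, subgradient evaluations, and projections onto intersections of $\mathcal W$ with balls.

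## 4. Optimal Rates for General Growth Functions

### 4.1 Upper Bounds of Excess Population Risk

We first assume growth at a single scale. For a minimizer $w^*$ and known $r,s$, suppose that
$$F(w)-F(w^*)\ge s\|w-w^*\|\qquad\text{whenever }w\in\mathcal W\text{ and }\|w-w^*\|>r.\tag{1}$$

Without privacy, about $s^{-2}$ samples locate $w^*$ within distance $O(r)$. Average such an estimator over random subsamples, called *bags*. The root mean square influence of a data point is then about $r/(ns)$, which is the sensitivity we want. Three obstacles remain.

1. **Some points have much larger influence.** We sample these less often and give them larger importance weights. Multiplicative updates keep every point's influence small on average over the rounds.

2. **The weight of one point can reveal another.** This happens when a few points interact strongly. We monitor such small sets and forbid them from appearing together in a bag.

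3. **The weights depend on the data, so they could overfit.** Uniform convergence is unavailable when $d\gg n$ (Feldman, 2016). We instead split the loss into a linear part, which converges uniformly, and a nonnegative part. For the latter, generalization within a constant factor suffices, and privacy of the weights provides it.

**Parameters.** Fix constants $\eta\in(0,1/2)$ and $c\ge1$. Let $n^{-1/2+\eta}\le s\le1$ and $n^{-c}\le r\le1$. Set
$$K=n^{\eta/7},\quad \ell=\lceil\ln n\rceil,\quad N=\lfloor K^{12}/s^2\rfloor,\quad m=\lceil14(2c+4)/\eta\rceil,\quad J=\lceil7c/\eta\rceil,$$
$$b_0=\frac{5r^2N}{n^2},\qquad b_1=\ell b_0,\qquad b_{k+1}=\frac{b_k^2}{\ell^{14}b_1}\ \ (1\le k\le m),\qquad Q=\Big\lceil \frac{m2^{m+1}b_1}{b_m}\Big\rceil,$$
$$R_k=2rK^{J-k},\qquad p_k=\frac{N}{Kn}(2Q)^{k-J}\qquad(0\le k\le J).$$
Let $M$ be the least power of two with $M\ge n^{2c+3}$.

Thus $m$ and $J$ are constants, while $Q$ and $b_1/b_{m+1}$ are polylogarithmic. For large $n$ we have
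$$N\le n,\qquad s\ge K^6/\sqrt{2N},\qquad 1/M\le n^{-2c-3}\le b_{m+1}.$$

**Designs and bags.** A *design* $\Lambda=(a,\mathcal H)$ consists of weights $a\in[1,\sqrt N]^n$ and a family $\mathcal H$ of forbidden subsets of $[n]$, each of size between 2 and $m$. We use the following terms.

- Index $i$ is *retired* if $a_i=\sqrt N$.
- A set is *free* if it contains no member of $\mathcal H$.
- $G_j$ is the union of $\{j\}$ and all members of $\mathcal H$ that contain $j$.
- The design is *sparse* if $|G_j|\le Q$ for all $j$.
- $\Lambda^{-j}$ is the design with $a_j$ and all forbidden sets containing $j$ removed.

**Lemma 2.** For large $n$ and every sparse design, there is a random set $U\subseteq[n]$ with
$$\Pr(I\subseteq U)=K^{-|I|}\,\mathbf 1[I\text{ is free}]\qquad\text{for all }I\subseteq[n].$$
The law of $U-j$ is the one given by $\Lambda^{-j}$. The event $j\in U$ is independent of $U\setminus G_j$.

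A *$p$-bag* $T$ is obtained by drawing $U$ and keeping each non-retired $i\in U$ independently with probability $p/a_i$. If the design is not sparse, we set $U=\emptyset$.

Algorithm 1 is the estimator that we run on a bag. It is restarted SGD with importance weights, and it reads $(x_i,a_i)$ only for $i\in T$.

> **Algorithm 1: Bagged-SGD, $Y_k(T)$**
>
> 1. If $k=0$, return a fixed point of $\mathcal W$.
> 2. Form $T'$ by keeping each element of $T$ independently with probability $1/Q$.
> 3. Let $\beta_i=p_k/(Qa_i)$. Let $\nu_i$ be the law of a random subset of $\{0,\dots,N\}$ that contains $0$ with probability $\beta_i/2$ and each other element with probability $\beta_i/(2N)$, independently.
> 4. Independently assign each $i\in T'$ a set, choosing each nonempty $A$ with probability $\nu_i(A)/\beta_i$ and $\emptyset$ otherwise. Let $T_t$ consist of the indices whose set contains $t$.
> 5. Let $w_1$ be the average of $M$ independent runs of $Y_{k-1}(T_0)$.
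> 6. For $t=1,\dots,N$, set
> $$g_t=\frac{2KN}{n}\sum_{i\in T_t}\frac{\nabla f(w_t,x_i)}{\beta_i},\qquad w_{t+1}=\Pi_{\mathcal W\cap\mathbb B(w_1,2R_{k-1})}\Big(w_t-\frac{R_{k-1}}{K^4\sqrt N}\,g_t\Big).$$
> 7. Return $\frac1N\sum_{t=1}^Nw_t$.

Step 4 is well defined because $\nu_i$ gives the nonempty sets total mass at most $\beta_i$.

Let $X_k(T)\in\mathcal W$ be the expectation of $Y_k(T)$ over its internal randomness. For a fixed dataset and design, let $T$ be a $p_J$-bag and define
$$D_I=\sum_{A\subseteq I}(-1)^{|A|}\,\mathbb E\,X_J(T\setminus A),\qquad \sigma_I=\sum_{I'\supseteq I,\ |I'|\le m}K^{|I'|/2}\|D_{I'}\|^2.$$
So $D_\emptyset$ is the bagged estimate and $D_i$ is the influence of point $i$. For larger $I$, the vector $D_I$ measures interaction within $I$. Algorithm 2 controls the running sums of the scores $\sigma_I$.

> **Algorithm 2: Private Influence Balancing**
>
> For each $I\subseteq[n]$ with $1\le|I|\le m$, initialize $\tilde C_I(0)=0$. For $t=1,\dots,M$:
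>
> 1. Form the design $\Lambda_t$. Let $a_i$ be $\exp(\tilde C_i(t-1)/b_0)$ clipped to $[1,\sqrt N]$. Forbid each $I$ with $|I|\ge2$ and $\tilde C_I(t-1)>b_{|I|}/2$.
> 2. Compute $D_\emptyset(t)$ and all scores $\sigma_I(t)$ for $\Lambda_t$.
> 3. For each $I$ and each dyadic interval $E\subseteq[M]$ ending at $t$, record $\frac1M\sum_{t'\in E}\sigma_I(t')+\mathcal N(0,b_{|I|}^2\ell^{-8})$.
> 4. Let $\tilde C_I(t)$ be the sum of the records of $I$ over the dyadic decomposition of $[t]$.
>
> Return the projection onto $\mathcal W$ of $\frac1M\sum_{t}D_\emptyset(t)+\mathcal N(0,\ell^6b_1\mathbb I_d)$.

Only the final point is released.

**Theorem 1.** Fix $\eta\in(0,1/2)$, $c\ge1$ and $\epsilon\in(0,1]$, and let $n\ge n_0(\eta,c,\epsilon)$. Let $n^{-1/2+\eta}\le s\le1$ and $n^{-c}\le r\le1$. Then Algorithm 2 has a polynomial-time implementation that is $(\epsilon,n^{-c})$-DP on all datasets. If $F$ satisfies (1), then with probability at least $1-n^{-c}$ its output satisfies
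$$\|\hat w-w^*\|\le3r+n^\eta\,\frac{r\sqrt d}{ns}.$$

Choosing the best scale and then applying Lemma 1 near $\hat w$ gives the general rate.

**Theorem 2.** Fix $\eta,c,\epsilon$ as above. Let $n\ge n_0(\eta,c,\epsilon)$, $d\le n^c$ and $\delta\ge n^{-c}$. For every growth function $h$,
$$\mathfrak M_h\le n^\eta\,\min\{\rho,1\}\;\mathcal R_h(n^{-1/2+\eta})+n^{-c}.$$
Given a pair $(s,\omega(s))$ that nearly attains the infimum in $\mathcal R_h$, the algorithm runs in polynomial time.

**Remark 1.** The choice $s=\rho$ gives $\rho\,\omega(\rho)$, the rate of the earlier localization methods. A smaller $s$ is better whenever the risk has more curvature $s/\omega(s)$ at a finer scale.

### 4.2 Lower Bounds of Excess Population Risk

Growth sharper than quadratic requires a cusp at the minimizer, so we restrict the minimizer to a finite set. A well separated set could make private estimation easy, since one could identify the right element exactly. We therefore choose a set whose separation is a small constant times the sampling error. This is wide enough to create the cusps. It is also fine enough that the sample is almost indistinguishable from one drawn under a continuous Gaussian prior, where fingerprinting applies.

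**Theorem 3.** There is an absolute constant $c_1>0$ with the following property. For all $n,d\ge1$, $\epsilon\le1$, $\delta\le d^{-1/2}$ and every growth function $h$,
$$\mathfrak M_h=\Omega\Big(\min\{\rho,1\}\cdot\min\big\{\mathcal R_h(c_1n^{-1/2}),\ \omega(c_1)\big\}\Big).$$
The hidden constant is absolute.

**Remark 2.** We always have $\mathcal R_h(c_1n^{-1/2})\le\min\{1,\ \omega(c_1)(1+\rho/c_1)\}$. So the term $\omega(c_1)$ can be dropped if $d\le n^2$ or $\omega(c_1)=\Omega(1)$. In these cases Theorems 2 and 3 differ only by factors $O(n^\eta)$ outside and inside $\mathcal R_h$, and by the additive $n^{-c}$.

## 5. Faster Rates under the Tsybakov Noise Condition

We now allow $L$-Lipschitz losses and domains of any diameter. Let $\mathfrak M_\theta$ be the minimax risk under $(\theta,\lambda)$-TNC, divided by $(L^\theta/\lambda)^{1/(\theta-1)}$.

**Corollary 4.** Fix $1<\theta<2$, $\epsilon\in(0,1]$, $c\ge1$ and $\eta>0$, and let $q=\theta/(\theta-1)$. For large $n$ and $n^{-c}\le\delta\le d^{-1/2}$,
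$$\Omega(\mathcal E)\le\mathfrak M_\theta\le n^\eta\mathcal E,\qquad\text{where }\ \mathcal E=\min\Big\{1,\ n^{-q/2}\big(1+\min\{d/n,\sqrt d\}\big)\Big\}.$$

**Remark 3.** For $d\le n^2$, privacy multiplies the non-private rate by about $1+d/n$ for every $\theta\in(1,2]$. For $\theta\ge2$ the factor is $(1+d/n)^{q/2}$. As an example, take $\theta=4/3$ and $d=n^2$. The earlier bound is a constant, while the minimax risk is $n^{-1+o(1)}$.

## 6. Conclusion

We gave nearly matching bounds for DP-SCO under every convex growth function, for arbitrary convex Lipschitz losses. Under TNC with a unique minimizer, the dependence on the dimension changes form at $\theta=2$.

Several problems remain open.

1. Our upper bounds lose a factor $n^\eta$, and the polynomial running time is far from practical.
2. We do not determine the optimal dependence on $\epsilon$ when $\epsilon$ is polynomially small.
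3. We do not treat growth measured from a large set of minimizers.

## Appendix A. Omitted Proofs: Upper Bounds

In this appendix $n$ is large, and hidden constants depend only on $\eta,c,\epsilon$. We write $\mathrm{negl}$ for a quantity that decays faster than every power of $n$, uniformly in all other parameters. A statement holds *with overwhelming probability* (w.o.p.) on an event $A$ if the probability that $A$ occurs and the statement fails is $\mathrm{negl}$.

We use two concentration inequalities.

- **Pinelis (1994).** A sum of $n$ independent centered vectors of norm at most $b$ has norm above $u$ with probability at most $2e^{-u^2/(2nb^2)}$.
- **Freedman (1975).** A real martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, exceeds $u$ with probability at most $e^{-u^2/(2v+2bu)}$.

### A.1 Bags and scores

**Proof of Lemma 2.** Let $\pi=1/K$. For disjoint $A,B\subseteq[n]$, put
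$$Z(A,B)=\sum_{I\subseteq B}(-\pi)^{|I|}\,\mathbf 1[A\cup I\text{ is free}].$$
By Möbius inversion, the masses $\Pr(U=A)=\pi^{|A|}Z(A,[n]\setminus A)$ give the stated inclusion probabilities. We must show that they are nonnegative.

For $j\notin A\cup B$ we have
$$Z(A,B+j)=Z(A,B)-\pi Z(A+j,B),\tag{2}$$
$$Z(A+j,B\setminus G_j)=\mathbf 1[A+j\text{ is free}]\;Z(A,B\setminus G_j).\tag{3}$$
Identity (3) holds because every forbidden set containing $j$ lies in $G_j$.

We prove $0\le Z(A+j,B)\le2Z(A,B)$ for all $A$ and $j$, by induction on $|B|$. By (2) and the induction hypothesis, adding an element to a second argument of size less than $|B|$ multiplies $Z$ by a factor in $[1-2\pi,1]$. Since $Z(\cdot,\emptyset)\ge0$, this gives nonnegativity. Together with (3), it also gives
$$Z(A+j,B)\le Z(A+j,B\setminus G_j)\le Z(A,B\setminus G_j)\le(1-2\pi)^{-Q}Z(A,B)\le2Z(A,B).$$

Inclusion probabilities determine the law of a random set, which proves the claim about $U-j$. Independence follows because $\Pr(I+j\subseteq U)=\pi\Pr(I\subseteq U)$ whenever $I\cap G_j=\emptyset$. ∎

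**Lemma 3.** Fix a dataset, a design and $w\in\mathcal W$. Let $v=\mathbb E\|X_J(T)-w\|^2\le1$, where $T$ is a $p_J$-bag.

- (a) If $I$ is forbidden or contains a retired index, then $\sigma_I=0$.
- (b) We have $\sum_ia_i\sigma_i\le vN/n$, and $\sigma_I\le1$ for all nonempty $I$.
- (c) We have $\sum_{|I|=m+1}K^{|I|/2}\|D_I\|^2\le b_{m+1}$.

**Proof.** The sum $\sum_{A\subseteq I}(-1)^{|A|}X_J(T\setminus A)$ vanishes unless $I\subseteq T$. This gives (a).

Let $D_I(U)$ be the conditional expectation of that sum given $U$. Given $U$, the indicators $\xi_i=\mathbf 1[i\in T]$ of the non-retired $i\in U$ are independent, with means $\alpha_i=p_J/a_i$. The products $\prod_{i\in I}(\xi_i-\alpha_i)/\sqrt{\alpha_i(1-\alpha_i)}$ form an orthonormal basis. For $I\neq\emptyset$, the corresponding coefficient of $X_J(T)-w$ is $D_I(U)\prod_{i\in I}\sqrt{1/\alpha_i-1}$. Parseval's identity, followed by Jensen's inequality over $U$, gives
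$$\sum_{I\ne\emptyset}\|D_I\|^2\prod_{i\in I}\frac{a_i}{2p_J}\le v.$$

Since $\sum_{i\in I}a_i\le\prod_{i\in I}2a_i$ and $4p_J\sqrt K\le N/n\le1$, we obtain (b). The sum in (c) is at most $(2/\sqrt K)^{m+1}\le n^{-2c-3}\le b_{m+1}$. ∎

### A.2 Privacy

Let $C_I(t)=\frac1M\sum_{t'\le t}\sigma_I(t')$. Let $\mathcal G$ be the event that every noise variable in Step 3 of Algorithm 2 is within $\ell$ standard deviations of zero. There are polynomially many such variables, so $\mathcal G$ holds w.o.p. On $\mathcal G$, each counter contains $O(\ell)$ noise terms, and hence
$$|\tilde C_I(t)-C_I(t)|\le b_{|I|}/\ell\qquad\text{for all }I,t.\tag{4}$$

**Lemma 4.** For every dataset, on $\mathcal G$, we have $C_I(M)\le b_{|I|}$ for all $I$, and every $\Lambda_t$ is sparse.

**Proof.** Each round increases $C_I$ by at most $1/M\le b_{m+1}$. By (4), index $i$ is retired in every round after $C_i$ exceeds $b_0(1+\ln\sqrt N)$. Likewise, a larger set $I$ is forbidden in every round after $C_I$ exceeds $3b_{|I|}/4$. By Lemma 3(a), the counter then stops growing. This proves the first claim.

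A forbidden set has $C_I\ge b_m/4$. Also $\sum_{I\ni j}\sigma_I\le2^{m-1}\sigma_j$, so $\sum_{I\ni j}C_I\le2^{m-1}b_1$. Thus $j$ lies in at most $2^{m+1}b_1/b_m$ forbidden sets, and $|G_j|\le Q$. ∎

Fix $j$. The *view* of a run consists of all records of sets $I\not\ni j$, together with the output before projection. It determines every $\Lambda_t^{-j}$. The *reference run* is Algorithm 2 on the index set $[n]-j$, with unchanged parameters. It does not read $x_j$.

**Lemma 5.** For every dataset and every $j$, the real and reference views are $(2/\ell,\mathrm{negl})$-indistinguishable. That is, the inequality of Definition 1 holds between them in both directions with these parameters.

**Proof.** Condition on the noise in the records of sets containing $j$. Both views are then sequences of Gaussian variables with the same variances, and with means determined by the preceding view. We compare the two sequences of means along a real run in $\mathcal G$.

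By Lemmas 2 and 4, a reference bag has the law of $T-j$. Marking reference quantities by $-j$, we get
$$D_I^{-j}=D_I-D_{I+j}\qquad(j\notin I).$$
For such $I$, define
$$e_I=\sum_{I'\supseteq I+j,\ |I'|\le m+1}K^{|I'|/2}\|D_{I'}\|^2.$$
The terms of $\sigma_I$ with $j\in I'$ sum to at most $e_I$. Each remaining term changes from $\|D_{I'}\|^2$ to $\|D_{I'}-D_{I'+j}\|^2$, and over these terms $\sum K^{|I'|/2}\|D_{I'+j}\|^2=e_I/\sqrt K$. Expanding the squares and using Cauchy–Schwarz gives
$$|\sigma_I-\sigma_I^{-j}|\le e_I+2K^{-1/4}\sqrt{\sigma_Ie_I}.$$

Let $\bar e_I$ be the average of $e_I$ over the rounds. Each $I'\ni j$ appears in at most $2^m$ of the sums $e_I$. So Lemmas 3(c) and 4 give
$$\bar e_I\le2b_{|I|+1},\qquad\sum_{I\not\ni j}\bar e_I\le2^{m+1}b_1.$$
For $|I|=k$, another application of Cauchy–Schwarz gives
$$\Big(\frac1M\sum_t|\sigma_I(t)-\sigma_I^{-j}(t)|\Big)^2\le\bar e_I\Big(4b_{k+1}+\frac{8b_k}{\sqrt K}\Big).$$

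Dyadic intervals of equal length are disjoint, and there are $O(\ell)$ lengths. Therefore the squared differences of the means, divided by the variances and summed over all records, total at most
$$O(\ell^9)\,b_1\max_{1\le k\le m}\Big(\frac{b_{k+1}}{b_k^2}+\frac1{b_k\sqrt K}\Big)=O(\ell^{-5}).$$
The output contributes $\|\frac1M\sum_tD_j(t)\|^2/(\ell^6b_1)\le\ell^{-6}$. So the total is at most $\ell^{-4}$ on $\mathcal G$.

Now define a hybrid process. It uses the real means until this running total would exceed $\ell^{-4}$, and the reference means from then on. With shared noise, it equals the real view on $\mathcal G$.

Under either the hybrid or the reference law, the log-likelihood ratio against the other has the form $\sum\mu_uZ_u+\frac12\sum\mu_u^2$. Here the $Z_u$ are independent standard Gaussians, the $\mu_u$ are predictable, and $\sum\mu_u^2\le\ell^{-4}$. The exponential martingale bound gives $\Pr(\sum\mu_uZ_u>1/\ell)\le e^{-\ell^2/2}$. Averaging over the conditioned noise and accounting for $\Pr(\mathcal G^c)$ proves the lemma. ∎

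We record a consequence. Let $S\sim\mathcal D^n$, let $S^{-j}$ be $S$ without $x_j$, and let $x'\sim\mathcal D$ be independent. In the reference run, $x_j$ and $x'$ are exchangeable. Applying Lemma 5 twice, every function $\Phi$ with values in $[0,3]$ satisfies
$$\mathbb E\,\Phi(S^{-j},\Lambda_t^{-j},x')\le2\,\mathbb E\,\Phi(S^{-j},\Lambda_t^{-j},x_j)+\mathrm{negl}.\tag{5}$$

### A.3 Accuracy under the adaptive design

**Lemma 6.** Assume (1). Fix a round of Algorithm 2, with design $\Lambda=(a,\mathcal H)$, and let $T$ be a $p_J$-bag. On the event $\sum_ia_i\le20n$, w.o.p.
$$\mathbb E\big[\|X_J(T)-w^*\|^2\mid S,\Lambda\big]\le5r^2.$$

**Proof.** Subdifferentials commute with expectation (Bertsekas, 1973). Hence there are $g(x)\in\partial f(w^*,x)$ whose mean $\bar g$ satisfies $\langle\bar g,w-w^*\rangle\ge0$ on $\mathcal W$. Define
$$B(w,x)=f(w,x)-f(w^*,x)-\langle g(x)-\bar g,\,w-w^*\rangle.$$
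On $\mathcal W$, this function is nonnegative and 3-Lipschitz. It vanishes at $w^*$ and has mean $F(w)-F(w^*)$.

We prove the following by induction on $k$.

> **Claim.** Let $T$ be a $p_k$-bag. On the event $\sum_ia_i\le(20+J-k)n$, w.o.p. $\|X_k(T)-w^*\|\le R_k$.

The case $k=J$ implies the lemma by Markov's inequality, since $R_J=2r$. The case $k=0$ holds because $R_0\ge1$.

For the inductive step, write $R=R_{k-1}=KR_k$ and $X=X_k$. For $0\le u\le\ell$, define the events
$$A_u=\Big\{\sum_ia_i\le(21+J-k)n-u\sqrt N\Big\}.$$
The induction hypothesis applies on $A_0$, and the event in the Claim is contained in $A_\ell$.

*Step 1: the empirical loss on $U$ is small.* Condition on $(S,\Lambda,U)$, with $A_0$ holding. Each non-retired $i\in U$ lies in $T'$ with probability $\beta_i$, so its assigned set has law $\nu_i$. Thus the indicators $\mathbf 1[i\in T_t]$ are all independent, and $T_0$ is a $p_{k-1}$-bag.

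By the induction hypothesis and Pinelis's inequality, w.o.p. $\|w_1-w^*\|\le R+r\le2R$. In that case $w^*$ is feasible in Step 6 of Algorithm 1, and all iterates are within $4R$ of it.

The vector $g_t$ is an unbiased subgradient of
$$\hat F(w)=\frac Kn\sum_{i\in U\text{ non-retired}}f(w,x_i).$$
Its $i$-th term has norm at most $K^3a_i$ and is present with probability at most $1/(na_i)$. Using $a_i\le\sqrt N$ and $\sum_i a_i=O(n)$, we obtain three bounds w.o.p.

- We have $|T_t|\le\ell$ for all $t\ge1$, since each fails with probability at most $1/\ell!$.
- We have $\sum_{t\ge1}\sum_{i\in T_t}a_i^2\le KN$, since this sum has independent terms of size at most $N$ and mean $O(N)$. Hence $\sum_t\|g_t\|^2\le K^8N$.
- We have $\sum_t\langle\nabla\hat F(w_t)-g_t,\,w_t-w^*\rangle\le K^4R\sqrt N$. This is Freedman's inequality over the pairs $(t,i)$, with increments $O(K^3R\sqrt N)$ and total variance $O(K^6R^2N)$.

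The standard regret bound for projected gradient descent now gives $\hat F(Y_k(T))-\hat F(w^*)=O(K^4R/\sqrt N)$.

By Markov's inequality, w.o.p. on $A_0$ the conditional failure probability given $(S,\Lambda,U,T)$ is also negligible. Averaging over the internal randomness and using convexity, w.o.p. on $A_0$,
$$\hat F(X(T))-\hat F(w^*)=O\Big(\frac{K^4R}{\sqrt N}\Big),\qquad\mathbb E\big[\|Y_k(T)-w^*\|^2\mid S,\Lambda,T\big]\le17R^2.\tag{6}$$

Next, color $[n]$ with $Q$ colors so that distinct $i,j$ with $i\in G_j$ get different colors. Within a color class, the events $i\in U$ are independent given $(S,\Lambda)$. Apply Pinelis's inequality within each class, and also to $\sum_{j\le n}(g(x_j)-\bar g)$. We find that w.o.p.
$$|U|\le n/2,\qquad\Big\|\frac Kn\sum_{j\in U}(g(x_j)-\bar g)\Big\|\le\frac{K^2}{\sqrt n}.$$
On $A_0$ there are $O(n/\sqrt N)$ retired indices, and (6) gives $\|X(T)-w^*\|\le5R$. Therefore, w.o.p. on $A_0$,
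$$\frac Kn\sum_{j\in U}B(X(T),x_j)=O\Big(\frac{K^4R}{\sqrt N}\Big).\tag{7}$$

*Step 2: removing $G_j$ has a small effect on average.* Fix $(S,\Lambda,T)$ with $\Lambda$ sparse. Let $E_j$ be the event $T'\cap G_j=\emptyset$, and put $\zeta_j=\mathbf 1_{E_j}/\Pr(E_j)-1$. Then
$$X(T\setminus G_j)-X(T)=\mathbb E\big[(Y_k(T)-w^*)\,\zeta_j\big].$$
Since $\Pr(E_j)\ge(1-1/Q)^Q\ge1/4$, each $\zeta_j$ has variance at most 3. The variables $\zeta_i$ and $\zeta_j$ are independent unless $G_i$ meets $G_j$, which happens for at most $Q^2$ indices $i$. So their Gram matrix has norm at most $3Q^2$.

Applying this coordinatewise and using (6) gives $\sum_j\|X(T\setminus G_j)-X(T)\|^2\le51Q^2R^2$. Hence, w.o.p. on $A_0$,
$$\frac1n\sum_j\|X(T\setminus G_j)-X(T)\|\le\frac{8QR}{\sqrt n}.\tag{8}$$

*Step 3: transfer to the population.* For $0\le u\le\ell$, put
$$t_u=\frac{R_k}2\Big(1+\frac u\ell\Big),\qquad P_u=\Pr\big(A_u\text{ and }\|X(T)-w^*\|>t_u\big).$$
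Fix $u<\ell$. Let $\chi(w)$ equal 0 when $\|w-w^*\|\le t_u$, equal 1 when $\|w-w^*\|\ge t_{u+1}$, and be linear in the distance in between. Then $\varphi(w,x)=\chi(w)B(w,x)$ takes values in $[0,3]$ and is $9\ell$-Lipschitz on $\mathcal W$.

The event
$$A^j=\Big\{\sum_{i\ne j}a_i\le(21+J-k)n-(u+1)\sqrt N\Big\}$$
depends only on $\Lambda^{-j}$, and $A_{u+1}\subseteq A^j\subseteq A_u$. Up to negligible additive terms,
$$\begin{aligned}
\frac{sR_k}2P_{u+1}&\le\mathbb E\big[\mathbf 1_{A_{u+1}}\varphi(X(T),x')\big]\\
&\le\frac2n\sum_j\mathbb E\big[\mathbf 1_{A^j}\,\varphi(X(T-j),x')\big]\\
&\le\frac4n\sum_j\mathbb E\big[\mathbf 1_{A_u}\varphi(X(T-j),x_j)\big]\\
&\le\frac8n\sum_j\mathbb E\big[\mathbf 1_{A_u}\varphi(X(T),x_j)\big].
\end{aligned}\tag{9}$$
The four inequalities are justified as follows.

1. The first is (1), since $t_{u+1}\ge R_k/2\ge r$.
2. The second holds because w.o.p. $T-j=T$ for at least half of all $j$.
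3. The third is (5). For a sparse design, the law of $X(T-j)$ depends only on $(S^{-j},\Lambda^{-j})$, by Lemma 2.
4. The fourth holds because, given $(S,\Lambda,U,T-j)$, we have $j\notin T$ with probability at least $1/2$.

To bound the last line of (9), first use the Lipschitz property:
$$\varphi(X(T),x_j)\le\varphi(X(T\setminus G_j),x_j)+9\ell\,\|X(T)-X(T\setminus G_j)\|\;\mathbf 1\big[\|X(T)-w^*\|>t_u\big].$$
By (8), the second term contributes $O(\ell QR/\sqrt n)P_u+\mathrm{negl}$.

For the first term, condition on $S$ and a sparse $\Lambda$. By Lemma 2, the event $j\in U$ has probability $1/K$ and is independent of $T\setminus G_j$. Given $U$ and $T\setminus G_j$, the set $T\cap G_j$ is empty with probability at least $1-Q/K\ge1/2$. Therefore
$$\mathbb E\,\varphi(X(T\setminus G_j),x_j)=K\,\mathbb E\big[\mathbf 1_{j\in U}\,\varphi(X(T\setminus G_j),x_j)\big]\le2K\,\mathbb E\big[\mathbf 1_{j\in U}\,\varphi(X(T),x_j)\big].$$
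By (7), these terms contribute $O(K^4R/\sqrt N)P_u+\mathrm{negl}$.

Since $R=KR_k$, $s\ge K^6/\sqrt{2N}$ and $sR_k\ge n^{-O(1)}$, we conclude that
$$P_{u+1}\le O(1/K)\,P_u+\mathrm{negl}.$$
Hence $P_\ell$ is negligible, which proves the Claim. ∎

### A.4 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** We first analyze Algorithm 2 with exact expectations.

*Privacy.* Two datasets that differ in entry $j$ have the same reference run. By Lemma 5, the algorithm is $(4/\ell,\mathrm{negl})$-DP.

*Utility.* W.o.p., $\mathcal G$ holds and the implication in Lemma 6 holds in all $M$ rounds. On this event, let $W_t=\sum_i\exp(C_i(t)/b_0)$. We show by induction that $W_t\le n+2ent/M$.

Suppose this holds for $t-1$. By (4), the weights in round $t$ satisfy $a_i\le e\cdot\exp(C_i(t-1)/b_0)$. So $\sum_ia_i\le e(1+2e)n\le20n$. Lemmas 6 and 3(b) then give $\sum_ia_i\sigma_i(t)\le5r^2N/n=nb_0$.

Retired indices have $\sigma_i(t)=0$. All other indices satisfy $\exp(C_i(t-1)/b_0)\le ea_i$. Using $e^y\le1+2y$ on $[0,1]$, we get
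$$W_t-W_{t-1}\le\frac{2e}{Mb_0}\sum_ia_i\sigma_i(t)\le\frac{2en}M,$$
which completes the induction.

Thus Lemma 6 applies in every round, and $\|D_\emptyset(t)-w^*\|\le\sqrt5\,r$ for all $t$. W.o.p. the final noise has norm at most
$$\ell^3\sqrt{b_1}\,(\sqrt d+\ell)=O\Big(\ell^5K^6\,\frac{r\sqrt d}{ns}\Big),$$
which is at most $n^\eta r\sqrt d/(ns)$ for large $n$.

*Implementation.* One run of $Y_J(T)$ takes polynomial time, because $J$ is constant. To sample $U$ one index at a time, we need the probabilities
$$\kappa(j\mid A,B)=\Pr(j\in U\mid A\subseteq U,\ B\cap U=\emptyset)=\pi\,\frac{Z(A+j,B)}{Z(A,B)}\in[0,2\pi]$$
for free $A$. This is zero unless $A+j$ is free. If $A+j$ is free, (2) and (3) give
$$\kappa(j\mid A,B)=\pi\prod_{i\in B\cap G_j}\frac{1-\kappa(i\mid A+j,B_i)}{1-\kappa(i\mid A,B_i)},$$
where $B_i=(B\setminus G_j)\cup\{i'\in B\cap G_j:i'<i\}$.

Following Weitz (2006), we truncate this recursion, clipping all values to $[0,2\pi]$. It has branching at most $2Q$, and each level multiplies the error by $O(Q/K)$. So constant depth gives any fixed inverse polynomial accuracy.

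Monte Carlo averaging now estimates every $D_I$ with $|I|\le m$ to any fixed inverse polynomial accuracy, w.o.p. All Gaussian variances in Algorithm 2 are at least $n^{-O(1)}$. We can therefore make the implementation agree with the exact algorithm within total variation distance $n^{-c}/20$, on every dataset. Both claims of the theorem follow. ∎

**Proof of Theorem 2.** Let $c'=2c+2$. Choose $s\ge n^{-1/2+\eta}$ that attains the infimum in $\mathcal R_h$ within $n^{-c'}$. Put $r=\max\{\omega(s),\lfloor n/2\rfloor^{-c'}\}$. Then $h$-growth implies (1).

If $s\le1$, apply Theorem 1 to the first half of the sample, with constants $\eta/2$ and $c'$. With probability $1-O(n^{-c'})$, this gives $\hat w$ within distance
$$\Delta=O(n^{\eta/2})\,r\,(1+\rho/s)$$
of $w^*$. If $s>1$, the Lipschitz property forces $\mathcal W\subseteq\mathbb B(w^*,r)$, so any fixed $\hat w\in\mathcal W$ has this property.

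If $\rho\ge1$, output $\hat w$, whose excess risk is then at most $\Delta$. Otherwise, run the algorithm of Lemma 1 on the second half of the sample, over $\mathcal W\cap\mathbb B(\hat w,\Delta)$ and with privacy parameters $(\epsilon,n^{-c'})$. Its expected excess risk is $O(\Delta\rho\sqrt{\log n})$.

The two halves are disjoint, so the procedure is $(\epsilon,\delta)$-DP. Since $\rho/s\le1+n^{c/2}$, the terms involving $n^{-c'}$ and the failure event contribute at most $n^{-c}$ in total. ∎

## Appendix B. Omitted Proofs: Lower Bounds and TNC

**Lemma 7.** Let $r,R>0$, and let $V\subset\mathbb R^d$ be a nonempty finite set with pairwise distances at least $r$. There is a convex 1-Lipschitz loss with the following property. Let $x=v+z$, where $v\in V$ and $z$ is symmetric with $\mathbb E\|z\|^2\le R^2$. Then for every $w$, with $t=\|w-v\|$,
$$F(w)-F(v)\ge10^{-3}\,t\,\min\{1,(r+t)/R\}.$$

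**Proof.** Let $\phi(y)=\frac12\sqrt{R^2+\|y\|^2}$. Define $f(\cdot,x)$ as the supremum of all convex 1-Lipschitz functions that are at most $\phi(u-x)$ at every $u\in V$. Then $f$ is convex and 1-Lipschitz in $w$, and continuous in $x$. Also $f(u,x)=\phi(u-x)$ for $u\in V$.

The function $\phi$ is $\frac12$-Lipschitz, and $\nabla^2\phi\succeq\mathbb I_d/(64R)$ on $\mathbb B(0,3R)$. By convexity, for $\|y\|\le2R$ and every $y'$,
$$\phi(y+y')-\phi(y)-\langle\nabla\phi(y),y'\rangle\ge\tfrac1{128}\|y'\|\min\{1,\|y'\|/R\}.$$

Put $\gamma(t)=\frac1{256}\int_0^t\min\{1,(r+\tau)/R\}\,d\tau$. This function is convex and nondecreasing. For $t=0$ and for $t\ge r$, it is at most $\frac1{128}t\min\{1,t/R\}$. Hence
$$w\mapsto\phi(v-x)+\langle\nabla\phi(v-x),w-v\rangle+\mathbf 1[\|z\|\le2R]\,\gamma(\|w-v\|)$$
is one of the functions in the supremum.

Now take expectations. The linear term vanishes by symmetry, and $\Pr(\|z\|\le2R)\ge3/4$. Finally, $\gamma(t)\ge\frac1{512}t\min\{1,(r+t)/R\}$ because the integrand is concave and nonnegative. ∎

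**Lemma 8.** There is an absolute constant $c_2\in(0,1)$ with the following property. For every $R>0$ there exist

- a finite set $V\subset\mathbb B(0,\rho R)$ with pairwise distances at least $c_2R/\sqrt n$, and
- a symmetric random vector $z$ with $\mathbb E\|z\|^2=R^2$,

such that every $(1,d^{-1/2})$-DP estimator $\hat w$, given $n$ independent copies of $v+z$, satisfies $\Pr(\|\hat w-v\|\ge c_2\rho R)\ge c_2$ for some $v\in V$.

**Proof.** Let $\sigma=R/\sqrt n$, and let $C_0$ be a large absolute constant.

If $d\le C_0n$, take $V=\{0,\sigma e_1\}$ and $z\sim\mathcal N(0,R^2)\,e_1$. The two sample laws have total variation distance at most $1/2$. So for one of them the error is at least $\sigma/2=\Omega(\rho R)$ with probability at least $1/4$.

From now on let $d>C_0n$. Take $z\sim\mathcal N(0,R^2\mathbb I_d/d)$ and set $A=R\sqrt d/(100n)$, so that $A=\Theta(\rho R)$ and $A\ge\sigma$. We will choose $V\subset\mathbb B(0,2A)$. By projecting, we may assume that $\|\hat w\|\le2A$.

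*A continuous prior.* Let $v\sim\mathcal N(0,A^2\mathbb I_d/d)$ and $x_i=v+z_i$. The Gaussian vector $v/A^2-\sum_iz_i/R^2$ is uncorrelated with every $x_i$, and hence independent of $S$. Therefore
$$\mathbb E\langle\hat w,v\rangle=\frac{A^2}{R^2}\sum_i\mathbb E\langle\hat w,z_i\rangle.$$
Let $\hat w'$ be the output when $z_i$ is replaced by an independent copy. Then $\hat w'$ is independent of $z_i$, and privacy gives
$$\mathbb E\langle\hat w,z_i\rangle_+\le e\,\mathbb E\langle\hat w',z_i\rangle_++\frac{2AR}{\sqrt d}\le\frac{8AR}{\sqrt d}.$$
It follows that $\mathbb E\langle\hat w,v\rangle\le0.08A^2$, and so $\mathbb E\|\hat w-v\|^2\ge0.84A^2$. Since $\mathbb E\|\hat w-v\|^4\le(4A)^4$, Cauchy–Schwarz gives $\Pr(\|\hat w-v\|>A/2)\ge10^{-3}$.

Under any prior, the sample mean $\bar x$ satisfies $\Pr(\|\bar x-v\|>A/8)=O(1/C_0)$. Thus
$$\Pr(\|\hat w-\bar x\|>3A/8)\ge10^{-3}-O(1/C_0).\tag{10}$$

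*A separated prior with almost the same sample law.* Let $\mu_v$ be the law of $\bar x$ given $v$, and let $\mu=\mathcal N(0,(A^2+\sigma^2)\mathbb I_d/d)$ be its marginal law. The set $E=\{y:\|y\|^2\le2(A^2+\sigma^2)\}$ has $\mu(E^c)\le2/d$. On $E$,
$$\frac{d\mu_v}{d\mu}\le(1+A^2/\sigma^2)^{d/2}e^d\le(4A/\sigma)^d.$$

Draw $M'=\lceil(8A/\sigma)^d\rceil$ independent points $v_k$ from the continuous prior. At each $y$, the density ratio has mean 1 over $v$. Bounding its variance on $E$ gives
$$\mathbb E\,\Big\|\frac1{M'}\sum_k\mu_{v_k}-\mu\Big\|_1\le2^{-d/2}+4/d.$$

Delete every point that has norm above $2A$ or is within $\sigma/30$ of another point. A ball of radius $t$ has prior mass at most $(\sqrt e\,t/A)^d$. So the expected fraction of deleted points is at most
$$2/d+M'\big(\sqrt e\,\sigma/(30A)\big)^d\le2/d+2^{1-d}.$$
Hence, for some outcome $V$, the law of $\bar x$ under the uniform prior on $V$ is within total variation distance $O(1/d)$ of $\mu$.

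The law of $S$ given $\bar x$ does not depend on $v$. So (10) also holds under the uniform prior on $V$. For large $C_0$, it follows that $\|\hat w-v\|>A/4$ with probability at least $10^{-4}$, and hence this holds for some $v\in V$. ∎

**Proof of Theorem 3.** Let $c_1=10^{-3}c_2$ and
$$\Gamma=\min\{\mathcal R_h(c_1n^{-1/2}),\ \omega(c_1)\}\le1.$$
We may assume $\Gamma>0$. Set $R=c_1\Gamma/(2\rho)$ and $\mathcal W=\mathbb B(0,\rho R)$. Take $V$ and $z$ from Lemma 8, and the loss from Lemma 7.

For $v\in V$ and $w\in\mathcal W$, let $t=\|w-v\|\le c_1\Gamma$. Lemma 7 gives
$$F(w)-F(v)\ge st,\qquad\text{where }s=c_1\min\{1,\ n^{-1/2}+t/R\}.\tag{11}$$

To verify $h$-growth, it suffices to show that $t\le\omega(s)$. If $s=c_1$, this holds because $t\le\Gamma\le\omega(c_1)$. Otherwise $s\ge c_1n^{-1/2}$ and $s\ge c_1t/R$. The definition of $\mathcal R_h$ then gives
$$\omega(s)\ge\frac\Gamma{1+\rho/s}\ge\min\Big\{\frac\Gamma2,\ \frac{\Gamma s}{2\rho}\Big\}\ge t.$$

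By Lemma 8, for some $v$ the algorithm's output has $t\ge c_2\rho R=\Omega(\Gamma)$ with probability at least $c_2$. By (11), its excess risk on that event is $\Omega(\Gamma\min\{1,\rho\})$. ∎

**Proof of Corollary 4.** TNC and the Lipschitz property imply $\mathcal W\subseteq\mathbb B(w^*,t_0)$, where $t_0=(L/\lambda)^{1/(\theta-1)}$. Divide distances by $2t_0$, and divide losses by $2Lt_0=2(L^\theta/\lambda)^{1/(\theta-1)}$. This gives the setting of Definition 2, with
$$h(t)=2^{\theta-1}t^\theta,\qquad\omega(s)=\min\{1,s^{q-1}/2\}.$$

Since $q>2$, the function $\omega(s)(1+\rho/s)$ increases until $\omega(s)=1$, and then decreases to 1. Hence
$$\mathcal R_h(s_0)=\Theta\big(\min\{1,\ s_0^{q-1}+\rho s_0^{q-2}\}\big).$$
In particular $\min\{\rho,1\}\,\mathcal R_h(c_1n^{-1/2})=\Theta(\mathcal E)$. As $\omega(c_1)=\Omega(1)$, Theorem 3 gives the lower bound. Theorem 2, applied with $\eta/(2q)$ in place of $\eta$ (we may assume $\eta<1$) and $2c+q$ in place of $c$, gives the upper bound. ∎
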